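\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}

\def\SM{\mbox{S-MIN}}
\def\e{\epsilon}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathcal{R}}
\def\PA{\mathcal{P}_A}
\def\UU{\mathcal{U}}
\def\Dm{\Delta_{\mu,i}}
\def\Da{\Delta_{a,i}}

\title{Logarithmic vs Bounded Regret:\\ The Optimal Rate for Max-Min Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by risk-aware decision making, this paper determines the optimal regret of bandit problems whose safest arm also has the best mean. In this setting Galichet, Sebag and Teytaud (2013) proved a logarithmic bound for MIN, which plays the arm with the largest observed minimum. As a first contribution, the total regret of MIN is shown to be finite, its law is computed, and no consistent strategy is shown to do better on any problem. MIN can nevertheless lose a constant fraction of any given horizon. The main contribution is the Screened MIN (\SM) algorithm, together with a lower bound that matches its regret, leading constant included, uniformly over the horizon and over the margins between the minima. For bounded densities the optimal regret at time $t$ is $\sum_i \Dm(1-t^{-p_i/\kappa_i})/p_i$, where $\Dm$ is the mean margin of arm $i$, $\kappa_i$ is its Burnetas--Katehakis divergence, and $p_i$ is its probability of falling below the best minimum.
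\end{abstract}

\section{Introduction}

The multi-armed bandit (MAB) literature has identified the price of exploration when rewards are only known to be bounded: a suboptimal arm must be played about $\log(t)/\kappa_i$ times in $t$ rounds, where $\kappa_i$ is a Kullback--Leibler divergence \citep{LR85,BK96}. In hazardous environments, returning forever to poor arms is undesirable, and one would like exploration to stop.

This paper focuses on the setting of \citet{GST13}. Each reward distribution puts enough mass near its essential infimum, and the arm with the best infimum $a^*$ also has the best mean. Their main result is a regret bound for the MIN algorithm, logarithmic in $t$ and inversely proportional to the smallest margin between infima.

An arm can be rejected for two reasons in this setting. Its average reward can be too low, which takes about $\log(t)/\kappa_i$ trials to establish. Or it can produce one reward below $a^*$, which takes $1/p_i$ trials on average, $p_i$ being the probability of such a reward. Mean-based algorithms only use the first reason, and MIN only uses the second. The question is how much can be gained from both.

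Earlier work is reviewed in section \ref{sec:soa}, and the Screened MIN (\SM) algorithm is presented in section \ref{sec:alg}. The analysis (section \ref{sec:ana}) establishes three results.
\begin{itemize}
\item MIN plays each suboptimal arm a geometric number of times. Its expected total regret is exactly $\sum_i\Dm/p_i$, and the total regret of any consistent strategy is almost surely at least that of MIN (Prop.~\ref{prop:min}).
\item \SM\ has bounded regret too. Unlike MIN, it also has logarithmic regret regardless of the margins between infima, and worst-case regret $O(\sqrt{Kt\log t})$ with $K$ arms (Prop.~\ref{prop:explicit}).
\item The main result is that \SM\ is optimal among uniformly efficient strategies at all horizons simultaneously (Props.~\ref{prop:upper} and \ref{prop:lower}). For bounded densities the optimal regret reads
\begin{equation}\label{eq:main}
\sum_i \Dm\,\frac{1-t^{-p_i/\kappa_i}}{p_i},
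\end{equation}
up to a factor $1\pm\e$ and an additive constant which depends neither on $t$ nor on the margins between infima (Cor.~\ref{cor:main}).
\end{itemize}
Eq.~\ref{eq:main} tends to the classical logarithmic rate as $p_i\to0$, and to the total regret of MIN as $t\to\infty$. A two-armed example illustrates the transition (section \ref{sec:ex}), and section \ref{sec:disc} lists the questions left open.

\section{State of the art}\label{sec:soa}

This section fixes the notations and assumptions, and then situates the results with respect to risk-aware and bounded-regret bandits.

\subsection{Formal background}

A problem $\nu$ consists of $K\ge2$ continuous (that is, atomless) distributions $\nu_1,\dots,\nu_K$ on $[0,1]$, with means $\mu_i$ and essential infima $a_i$. Let $\mu^*=\max_i\mu_i$, $a^*=\max_i a_i$, $\Dm=\mu^*-\mu_i$ and $\Da=a^*-a_i$. The $u$-th trial of arm $i$ yields $x_{i,u}\sim\nu_i$, all these rewards being independent. The minimum and the average of $x_{i,1},\dots,x_{i,n}$ are denoted $m_{i,n}$ and $\widehat\mu_{i,n}$, with $m_{i,0}=1$.

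A strategy selects each arm from the past observations and an independent random seed, without knowing the horizon. With $n_{i,t}$ the number of trials of arm $i$ in the first $t\le\infty$ rounds, the regret is $\RR_t=\sum_{i:\Dm>0}\Dm\, n_{i,t}$. Note that the event $\{n_{i,t}\le n\}$ only depends on the seed, the first $n$ rewards of arm $i$ and the first $t$ rewards of the other arms.

For $A>0$, let $\PA$ be the class of problems satisfying the two assumptions of \citet{GST13}:\footnote{The cap at 1 in (H1) is implicit in that paper. If the inequality only holds for $y\le y_0\le 1$, with $Ay_0\le1$, then (H1) holds with constant $Ay_0$.}
\begin{itemize}
\item[(H1)] $\nu_i([a_i,a_i+y])\ge\min(1,Ay)$ for all $i$ and all $y>0$;
\item[(H2)] every arm with $a_i=a^*$ has $\mu_i=\mu^*$.
\end{itemize}
Arms with $a_i=a^*$ are called optimal, and $i^*$ is one of them. For a suboptimal arm, let $p_i=\nu_i([0,a^*])\ge\min(1,A\Da)$. As in Lemma 4.1 of that paper, (H1) and independence give
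\begin{equation}\label{eq:tail}
\PP(m_{i,n}\ge a_i+y)\le e^{-nAy}\qquad(y\ge0).
\end{equation}

The divergence of an arm with $\Dm>0$ is
\[
\kappa_i=\inf\{\mathrm{KL}(\nu_i,Q):\ Q\mbox{ is a distribution on $[0,1]$ with mean }>\mu^*\}.
\]
Pinsker's inequality gives $\kappa_i\ge2\Dm^2$. Since $0<\mu^*<1$, the dual formula of \citet{HT10}, also proved by \citet{GHMS22}, applies:
\begin{equation}\label{eq:dual}
\kappa_i=\max_{0\le\lambda\le1}\EE\log\Big(1-\lambda+\lambda\,\frac{1-x_{i,1}}{1-\mu^*}\Big).
\end{equation}
For $d>0$, arm $i$ is said to be \emph{$d$-separated} if $\mu_i+d\le\mu^*\le1-d$. This puts no lower bound on $\Da$.

Lower bounds must exclude strategies which merely guess the best arm. A strategy is \emph{consistent} on $\PA$ if $\EE[\RR_t]=o(t)$ on each problem of $\PA$. It is \emph{uniformly efficient} if for all $A,d,\gamma>0$ there is a constant $c$ such that $\EE[n_{j,t}]\le c\,t^\gamma$ for all $t$, all problems of $\PA$ and all arms with $\Delta_{\mu,j}\ge d$. For instance UCB \citep{ACF02} is uniformly efficient.

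\subsection{Related work}

MIN tries every arm once, and afterwards selects an arm whose observed minimum is largest. \citet[Prop.~4.3]{GST13} show that on $\PA$, for each $t$, with probability at least $1-\delta$,
\begin{equation}\label{eq:gst}
\RR_t\le\frac{K-1}{A}\,\frac{\Delta_{\mu,\max}}{\Delta_{a,\min}}\,\log\frac{tK}{\delta}+(K-1)\Delta_{\mu,\max},
\end{equation}
the extreme margins being taken over suboptimal arms. They derive a logarithmic bound in expectation, and their Prop.~4.4 removes the ratio of margins when $\Dm\le\Da$ for all $i$.

Other risk-aware approaches consider the mean-variance criterion \citep{SLM12} or the conditional value at risk at a fixed positive level. For the latter the optimal regret is logarithmic, and it is attained by Thompson sampling \citep{BGKM21}. Tail conditions akin to (H1) are used by \citet{DS15} at the upper end of the support, for a pure exploration objective.

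The closest result for a worst-case criterion is due to \citet{DWH23}. For finite Markov decision processes where a policy is valued by its worst path, they obtain upper and lower regret bounds independent of the number of episodes. The finiteness of the MIN regret has the same elementary cause, namely that an empirical worst case is optimistic. Their work does not address the mean-related regret or the sharp constants studied here.

Regarding the mean criterion, IMED \citep{HT15} and KL-UCB-Switch \citep{GHMS22} play arm $i$ $(1+o(1))\log(t)/\kappa_i$ times in expectation. This is optimal when all distributions on $[0,1]$ are allowed, and it makes their regret unbounded on $\PA$. The linear phase which precedes the logarithmic one is described by \citet{GMS19}. Bounded regret is known to be achievable under other kinds of prior knowledge, such as the best mean and a lower bound on the margins \citep{BPR13}, or a structure linking the means \citep{LM14,JZ20}. The finite structures on which the greedy rule succeeds are characterized by \citet{SXZ25}. To our knowledge, neither a lower bound for $\PA$ nor the transition of Eq.~\ref{eq:main} has appeared before.

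\section{Overview of \SM}\label{sec:alg}

This section describes \SM, which has a single parameter $C>0$ and knows neither $A$, nor the margins, nor the horizon.

The \emph{evidence} that the mean of arm $i$ lies below a level $\theta<1$ is measured, after $n$ trials, by
\begin{equation}\label{eq:W}
W_{i,n}(\theta)=\frac1{(n+1)^3}\,\max_{0\le\lambda\le1}\ \prod_{u=1}^n\Big(1-\lambda+\lambda\,\frac{1-x_{i,u}}{1-\theta}\Big).
\end{equation}
Up to the polynomial factor, this is the empirical likelihood statistic of \citet{HT10}. Its computation is a one-dimensional concave maximization.

\SM\ first tries every arm once. In round $t>K$, writing $n_j=n_{j,t-1}$, it computes
\[
\theta_t=\max_j\Big\{\widehat\mu_{j,n_j}-\sqrt{\frac{2\log t}{n_j}}\Big\},\qquad W_j=W_{j,n_j}(\theta_t),
\]
and, with any fixed rule for ties,
\begin{equation}\label{eq:rule}
\mbox{selects }\ i_t=\mathop{\rm argmax}_{j:\ W_j<t}\Big\{m_{j,n_j}+\frac{C}{n_j+W_j}\Big\}.
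\end{equation}
The arm defining $\theta_t$ has $W_j\le1$ (Lemma \ref{lem:W}), so that some arm is always eligible.

The screen $W_j<t$ discards the arms whose mean is demonstrably poor, in the spirit of action elimination \citep{EMM06} and of the DMED rule \citep{HT10}. The bonus has two roles. While there is little evidence against an arm, the bonus is close to $C/n_j$. This keeps the best arm in play after an unlucky reward, so that the threshold $\theta_t$ becomes accurate. Once evidence accumulates, the bonus vanishes exponentially fast and the arm is judged on its minimum alone, which preserves the sharp constant.

The number of trials of an arm with $\Dm>0$ will be compared with its \emph{rejection time}. For $t\ge2$ and $k>0$, let
\begin{equation}\label{eq:T}
T_{i,t}(k)=\min\Big\{n\ge1:\ e^{-nk}\le\max\Big(\frac1t,\ a^*-m_{i,n}\Big)\Big\},\qquad T_{i,t}=T_{i,t}(\kappa_i).
\end{equation}
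The intuition is as follows. After $n$ trials, the average of the arm justifies ignoring it until round $e^{n\kappa_i}$. A reward at distance $y$ below $a^*$ justifies ignoring it from about round $1/y$ on, when $a^*$ is known with precision $y$. No further trial is needed once these two periods cover the whole horizon.

\section{Analysis}\label{sec:ana}

This section analyzes MIN and \SM, and proves the corresponding lower bounds. All problems belong to $\PA$. The results rely on four lemmas. The first one evaluates the rejection time, the second one controls the evidence, and the last two describe the selections and the threshold of \SM. Let
\[
\Phi_t(p,\kappa)=\frac{1-t^{-p/\kappa}}{p}=\int_0^{\log(t)/\kappa}e^{-px}\,dx\ \le\ \min\Big(\frac1p,\frac{\log t}{\kappa}\Big).
\]

\begin{lem}\label{lem:T}
Let $\Dm>0$ and $t\ge2$. Then:
\begin{itemize}
\item[i)] $T_{i,t}(k/r)\le r\,T_{i,t}(k)+1$ for all $k>0$ and $r\ge1$;
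\item[ii)] $\EE[T_{i,t}]\le\Phi_t(A\Da,\kappa_i)+1+A/\kappa_i^2$;
\item[iii)] if $\nu_i$ has a density bounded by $B$, then $0\le\EE[T_{i,t}]-\Phi_t(p_i,\kappa_i)\le1+B/\kappa_i^2$.
\end{itemize}
\end{lem}
\begin{proof}
As $m_{i,n}$ is nonincreasing in $n$, the integer $\lceil rT_{i,t}(k)\rceil$ satisfies the condition defining $T_{i,t}(k/r)$, which gives i). The same monotonicity shows that for $n\ge0$,
\begin{equation}\label{eq:Tequiv}
n<T_{i,t}(k)\iff\max(1/t,\,a^*-m_{i,n})<e^{-nk}.
\end{equation}
With $F$ the distribution function of $\nu_i$ and $L=\log(t)/\kappa_i$, it follows that
\[
\EE[T_{i,t}]=\sum_{0\le n<L}\big(1-F(a^*-e^{-n\kappa_i})\big)^n\ \ge\ \frac{1-(1-p_i)^{\lceil L\rceil}}{p_i}\ \ge\ \Phi_t(p_i,\kappa_i).
\]
Suppose that $F(a^*-y)\ge\min(1,q)-By$ for all $y\ge0$. Since $z\mapsto z^n$ is $n$-Lipschitz on $[0,1]$, the $n$-th term of the sum is at most $e^{-nq}+nBe^{-n\kappa_i}$. Moreover $\sum_{0\le n<L}e^{-nq}\le1+\Phi_t(q,\kappa_i)$ and $\sum_n ne^{-n\kappa_i}=(2\sinh(\kappa_i/2))^{-2}\le\kappa_i^{-2}$. The supposition holds with $(q,B)=(A\Da,A)$ by (H1), and with $q=p_i$ when the density is bounded by $B$.
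\end{proof}

The evidence is large when the empirical mean is far below the level, and it stays small for the best arm.

\begin{lem}\label{lem:W}
The function $W_{i,n}$ is nondecreasing on $(-\infty,1)$, and:
\begin{itemize}
\item[i)] if $\theta\le\widehat\mu_{i,n}$, then $W_{i,n}(\theta)\le1$;
\item[ii)] if $\theta\ge\widehat\mu_{i,n}$, then $W_{i,n}(\theta)\ge(n+1)^{-3}\exp\big(n(\theta-\widehat\mu_{i,n})^2/4\big)$;
\item[iii)] the variable $V=\sup_{n\ge1}W_{i^*,n}(\mu^*)$ satisfies $\EE[V]\le1$.
\end{itemize}
\end{lem}
\begin{proof}
The factors in Eq.~\ref{eq:W} are nonnegative and nondecreasing in $\theta$. They equal $1+\lambda(\theta-x_{i,u})/(1-\theta)$, so i) follows from the inequality of arithmetic and geometric means. For ii), take $\lambda=\beta(1-\theta)$ with $\beta=(\theta-\widehat\mu_{i,n})/2\le1/2$. As $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the logarithm of the product is at least $2n\beta^2-n\beta^2$.

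Point iii) uses the universal portfolio argument of \citet{CO96}; see \citet{AJK21} for mixture arguments of this kind in bandits. The product has the form $\Pi(\lambda)=\sum_{l=0}^n c_l\lambda^l(1-\lambda)^{n-l}$ with $c_l\ge0$, and
\[
\lambda^l(1-\lambda)^{n-l}\le\binom nl^{-1}=(n+1)\int_0^1z^l(1-z)^{n-l}dz .
\]
Hence $\max\Pi\le(n+1)\int_0^1\Pi(z)\,dz$. For arm $i^*$ and $\theta=\mu^*$, the factors are independent with mean 1, so $\EE[\Pi(z)]=1$. Thus $\EE[V]\le\sum_{n\ge1}(n+1)^{-2}\le1$.
\end{proof}

A round $t>K$ is called \emph{regular} if $V<t$ and $|\widehat\mu_{j,n}-\mu_j|\le\sqrt{2\log(t)/n}$ for all $j$ and all $1\le n<t$. Let $D$ be the number of rounds $t>K$ which are not regular, and $G_{i,t}$ the number of regular rounds up to $t$ in which \SM\ selects $i$. Then $n_{i,t}\le1+D+G_{i,t}$. For $y>0$, let $Z_i(y)$ be the number of $n\ge1$ such that $m_{i,n}\ge a_i+y$. By Eq.~\ref{eq:tail},
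\begin{equation}\label{eq:Z}
\PP(Z_i(y)\ge z)\le e^{-zAy}\quad(z>0),\qquad \EE[Z_i(y)]\le\frac1{Ay}.
\end{equation}
For $i\ne i^*$, the function $Z_i$ is independent of $V$.

\begin{lem}\label{lem:reg}
One has $\EE[D]\le2$. If \SM\ selects arm $i$ in a regular round $t$, then with $n=n_{i,t-1}$ and $n^*=n_{i^*,t-1}$,
\begin{equation}\label{eq:sel}
m_{i,n}+\frac{C}{n+W_i}\ \ge\ a^*+\frac C{n^*+V}.
\end{equation}
Furthermore, if $\Dm>0$, $t>K$ and $h\ge68\log(t)/\Dm^2$, then
\begin{equation}\label{eq:G}
G_{i,t}\le2(h+V)+Z_i\Big(\frac C{2(h+V)}\Big).
\end{equation}
\end{lem}
\begin{proof}
At most $V$ rounds satisfy $t\le V$. Hoeffding's inequality and a union bound then give $\EE[D]\le\EE[V]+\sum_{t>K}2Kt^{-3}\le1+1/K$.

In a regular round, $\theta_t\le\mu^*$ and therefore $W_{i^*}\le V<t$. Arm $i^*$ is thus eligible, with an index at least $a^*+C/(n^*+V)$. This proves Eq.~\ref{eq:sel}.

In such a round, one also has $\theta_t\ge\mu^*-2\sqrt{2\log(t)/n^*}$. Since $W_i<t$ and $n+1\le t$, Lemma \ref{lem:W}.ii) gives
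\[
\theta_t\le\widehat\mu_{i,n}+4\sqrt{\log(t)/n}\le\mu_i+(4+\sqrt2)\sqrt{\log(t)/n}.
\]
Consequently $\Dm^2\min(n,n^*)\le(4+3\sqrt2)^2\log t\le68\log t$.

Each selection counted by $G_{i,t}$ thus has $\min(n,n^*)\le h$, and distinct selections have distinct values of $n\ge1$. At most $2(h+V)$ of them have $n<2(h+V)$. For the others $n^*\le h$, and Eq.~\ref{eq:sel} yields
\[
m_{i,n}\ge a^*+\frac C{h+V}-\frac Cn\ge a_i+\frac C{2(h+V)},
\]
which proves Eq.~\ref{eq:G}.
\end{proof}

It follows that the threshold is accurate in all but a few rounds, however small the margins are.

\begin{lem}\label{lem:thr}
For $\rho>0$, let $D_\rho$ be the number of rounds $t>K$ of \SM\ such that $\theta_t<\mu^*-2\rho$. Then $\EE[D_\rho]$ is bounded by a constant depending only on $\rho,K,A,C$.
\end{lem}
\begin{proof}
Let $h_t=68\log(t)/\rho^2$, and choose $t_0=t_0(\rho,K)>K$ such that for all $t\ge t_0$,
\[
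2\sqrt{\frac{2K\log t}{t-1}}\le\rho\qquad\mbox{and}\qquad\frac{t-1}K-1-2h_t\ge\frac t{2K}.
\]
Consider a regular round $t\ge t_0$ with $\theta_t<\mu^*-2\rho$, and an arm $j$ with $n_{j,t-1}\ge(t-1)/K$. Then $\theta_t\ge\mu_j-\rho$, so that $\Delta_{\mu,j}>\rho$. By Eq.~\ref{eq:G} and $n_{j,t}\le1+D+G_{j,t}$, either
\[
D+2V\ge\frac t{4K}\qquad\mbox{or}\qquad Z_j\Big(\frac C{2(h_t+V)}\Big)\ge\frac t{4K}.
\]
The first inequality holds for at most $4K(D+2V)$ values of $t$, that is, at most $16K$ in expectation. Let $\beta=AC/(8K)$. For a given $j\neq i^*$, Eq.~\ref{eq:Z} bounds the probability of the second one, conditionally on $V$, by
\[
e^{-\beta t/(h_t+V)}\le e^{-\beta t/(2h_t)}+e^{-\beta t/(2V)}.
\]
Since $\sum_{t\ge1}e^{-\beta t/(2V)}\le2V/\beta$, summing over $j$ and $t$ gives
\[
\EE[D_\rho]\le t_0+2+16K+K\Big(\frac2\beta+\sum_{t\ge t_0}e^{-\beta t/(2h_t)}\Big)<\infty.\qedhere
\]
\end{proof}

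The first proposition settles the infinite horizon. For a suboptimal arm, let $\tau_i=\min\{n\ge1:x_{i,n}<a^*\}$. These variables are independent and geometric, with means $1/p_i$.

\begin{prop}\label{prop:min}
On every problem of $\PA$, MIN satisfies $n_{i,\infty}=\tau_i$ almost surely for each suboptimal arm. Hence
\begin{equation}\label{eq:minexact}
\sup_t\EE[\RR_t]=\sum_{i:\Da>0}\frac{\Dm}{p_i}\le\sum_{i:\Da>0}\Dm\max\Big(1,\frac1{A\Da}\Big),
\end{equation}
and with probability at least $1-\delta$, simultaneously for all $t$,
\begin{equation}\label{eq:minhp}
\RR_t\le\frac2A\Big(\max_{i:\Da>0}\frac{\Dm}{\Da}\Big)\Big(K-1+\log\frac1\delta\Big)+(K-1)\Delta_{\mu,\max}.
\end{equation}
Furthermore, every strategy consistent on $\PA$ satisfies $n_{i,\infty}\ge\tau_i$ almost surely, for every problem of $\PA$ and every suboptimal arm.
\end{prop}
\begin{proof}
After $\tau_i$ trials the observed minimum of arm $i$ is below $a^*$, while that of $i^*$ never is. Hence $n_{i,\infty}\le\tau_i$ for MIN. Some optimal arm $j$ is therefore played infinitely often, and its observed minimum tends to $a^*$. If $n_{i,\infty}<\tau_i$, the observed minimum of arm $i$ settles at a value which is almost surely larger than $a^*$. Arm $j$ would then eventually cease to be selected, a contradiction. Eq.~\ref{eq:minexact} follows by monotone convergence.

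By Eq.~\ref{eq:tail}, $A\Da(\tau_i-1)$ is stochastically dominated by a standard exponential variable. A sum $S$ of at most $K-1$ independent such variables has $\EE[e^{S/2}]\le2^{K-1}$. Thus $S\le2(K-1+\log(1/\delta))$ with probability at least $1-\delta$, which gives Eq.~\ref{eq:minhp}.

Consider now a consistent strategy. Fix $n\ge0$ and $r\in(0,1)$, and let $a'=a^*+r(1-a^*)$. It suffices to show that $H=\{n_{i,\infty}\le n,\ m_{i,n}>a'\}$ has probability zero, and to let $r$ decrease to 0. Let $\nu^+$ be the law of $X+r(1-X)$ for $X\sim\nu_{i^*}$. Let $\nu^\circ$ be $\nu_i$ conditioned on $(a',1]$, or $\nu^\circ=\nu^+$ if $\nu_i((a',1])=0$. Define a new problem by replacing $\nu_i$ with
\[
\nu_i'=(1-\eta)\nu^++\eta\,\nu^\circ,
\]
where $0<\eta\le\min(r,A\Da)$ is small enough for the mean of $\nu'_i$ to exceed $\mu^*$.

The infimum of $\nu_i'$ is $a'>a^*$, and $\nu^+([a',a'+y])\ge\min(1,Ay/(1-\eta))$. If $Ay\le1-\eta$, this gives $\nu_i'([a',a'+y])\ge Ay$. Otherwise $a'+y\ge a_i+1/A$. As $\nu_i$ is carried by $[a_i,a_i+1/A]$, both components then give mass 1 to $[a',a'+y]$. The new problem thus belongs to $\PA$, and arm $i$ alone has the best mean.

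Writing $\PP'$ for its law, consistency forces $\PP'(H)=0$. Finally $\nu_i'\ge\eta\nu_i$ on $(a',1]$, and $H$ involves only the first $n$ rewards of arm $i$. Hence $\PP(H)\le\eta^{-n}\PP'(H)=0$.
\end{proof}

{\noindent\bf Remark}. Compared with Eq.~\ref{eq:gst}, the horizon has disappeared from Eq.~\ref{eq:minhp}, and $\log(1/\delta)$ is added to $K-1$ instead of multiplying it. If $\Dm\le\Da$, each arm contributes at most $\max(\Dm,1/A)$ to Eq.~\ref{eq:minexact}. For overlapping translates of a uniform distribution of width $1/A$, each suboptimal arm contributes exactly $1/A$.
\medskip

The optimality of MIN only concerns $t=\infty$. When $\Da$ is small, MIN may pay its large total regret at the very beginning (section \ref{sec:ex}). \SM\ does not have this defect.

\begin{prop}\label{prop:explicit}
Let $M=138\,(1+\frac1{AC})$. On every problem of $\PA$ and for all $t\ge1$, \SM\ satisfies
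\begin{equation}\label{eq:explicit}
\EE[\RR_t]\le K+1+\sum_{i:\Dm>0}\min\Big\{\frac{(1+AC)\Dm}{A\Da},\ \frac{M\log t}{\Dm}\Big\}.
\end{equation}
Furthermore $\EE[\RR_t]\le K+1+\sqrt{MKt\log t}$, and \SM\ is uniformly efficient.
\end{prop}
\begin{proof}
One may assume $t>K$, so that $\log t\ge1$. Note that $\RR_t\le K-1+D+\sum_i\Dm G_{i,t}$, and consider an arm with $\Dm>0$. By Eq.~\ref{eq:sel}, a regular selection after $n$ trials requires $m_{i,n}\ge a_i+\Da-C/n$. Eq.~\ref{eq:tail} and comparison with an integral give
\[
\EE[G_{i,t}]\le\sum_{n\ge1}\min\big(1,e^{AC-nA\Da}\big)\le\frac{1+AC}{A\Da}.
\]
Next, apply Eq.~\ref{eq:G} with $h=68\log(t)/\Dm^2$, and Eq.~\ref{eq:Z} conditionally on $V$:
\[
\EE[G_{i,t}]\le2(h+1)\Big(1+\frac1{AC}\Big)\le\frac{M\log t}{\Dm^2}.
\]
This proves Eq.~\ref{eq:explicit}, and also uniform efficiency since $\EE[n_{i,t}]\le3+\EE[G_{i,t}]$. Finally $\Dm\EE[G_{i,t}]\le\sqrt{M\log(t)\,\EE[G_{i,t}]}$ and $\sum_iG_{i,t}\le t$, so the Cauchy--Schwarz inequality gives the margin-free bound.
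\end{proof}

A sharper statement holds for separated arms: whatever the value of $C$, the number of trials essentially never exceeds the rejection time.

\begin{prop}\label{prop:upper}
Let $\e\in(0,1)$ and $d>0$. There is a constant $c$, depending only on $\e,d,K,A,C$, with the following property. For every problem of $\PA$ and every $d$-separated arm $i$, there is a random variable $Y\ge0$ with $\EE[Y]\le c$ such that \SM\ satisfies, almost surely,
\[
n_{i,t}\le(1+\e)\,T_{i,t}+Y\qquad\mbox{for all }t\ge2.
\]
\end{prop}
\begin{proof}
Define $\eta$ by $1-4\eta=1/(1+\e)$. Let $k=(1-4\eta)\kappa_i$, $\rho=\eta d^3$ and $w_n=W_{i,n}(\mu^*-2\rho)$. An integer $n\ge1$ is called exceptional if $w_n<\max(1,C)\,e^{nk}$. Let us first bound the number $N$ of exceptional integers.

Let $\lambda_0$ attain the maximum in Eq.~\ref{eq:dual}, let $\lambda=(1-\eta)\lambda_0$, and set
\[
\xi_u=\log\Big(1-\lambda+\lambda\frac{1-x_{i,u}}{1-\mu^*}\Big)\ \in\ [\log\eta,\ \log(1/d)].
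\]
By concavity in $\lambda$, $\EE[\xi_u]\ge(1-\eta)\kappa_i$. Lowering the level from $\mu^*$ to $\mu^*-2\rho$ multiplies each factor of Eq.~\ref{eq:W} by at least
\[
\frac{1-\mu^*}{1-\mu^*+2\rho}\ge e^{-2\rho/d}\ge e^{-\eta\kappa_i},
\]
where $\kappa_i\ge2d^2$ was used. Therefore $\log w_n\ge\sum_{u\le n}\xi_u-n\eta\kappa_i-3\log(n+1)$.

For $n$ larger than some $n_0(\eta,d,C)$, one has $3\log(n+1)+\log\max(1,C)\le2\eta d^2n\le n\eta\kappa_i$. If such an $n$ is exceptional, then
\[
\sum_{u\le n}\xi_u<n(1-2\eta)\kappa_i\le n\big(\EE[\xi_1]-2\eta d^2\big).
\]
By Hoeffding's inequality, this has probability at most $\exp(-8n\eta^2d^4/\log^2(\eta d))$. Hence $\EE[N]$ is bounded in terms of $\eta,d,C$.

Suppose now that arm $i$ is selected in a regular round $s\le t$ with $\theta_s\ge\mu^*-2\rho$, and that $n=n_{i,s-1}$ is not exceptional. The screen gives $w_n\le W_i<t$, and Eq.~\ref{eq:sel} gives $a^*-m_{i,n}<C/w_n$. Thus
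\[
\max(1/t,\,a^*-m_{i,n})<\max(1,C)/w_n\le e^{-nk},
\]
that is, $1\le n<T_{i,t}(k)$ by Eq.~\ref{eq:Tequiv}. Adding the initial trial and all other selections,
\[
n_{i,t}\le T_{i,t}(k)+D+D_\rho+N.
\]
Lemma \ref{lem:T}.i) gives $T_{i,t}(k)\le(1+\e)T_{i,t}+1$. Lemmas \ref{lem:reg} and \ref{lem:thr} conclude the proof, with $Y=1+D+D_\rho+N$.
\end{proof}

Conversely, no uniformly efficient strategy can abandon an arm much before its rejection time. The proof follows the change of measure method of \citet{LR85}. The new point is that the alternative problem modifies several arms. The mean of arm $i$ is raised, and the other arms receive a lower tail which is too light to be detected in the available time.

\begin{prop}\label{prop:lower}
Consider a uniformly efficient strategy, and let $\e\in(0,1)$ and $d>0$. There is a constant $c$, depending only on the strategy and on $\e,d,K,A$, with the following property. For every problem of $\PA$ and every $d$-separated arm $i$, there is a random variable $Y\ge0$ with $\EE[Y]\le c$ such that, almost surely,
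\[
n_{i,t}\ge(1-\e)\,T_{i,t}-Y\qquad\mbox{for all }t\ge2.
\]
\end{prop}
\begin{proof}
Since $\kappa_i\ge2d^2$, one can choose $\eta\in(0,1/2)$, depending only on $\e$ and $d$, such that
\[
k:=\frac{\kappa_i+5\eta}{1-\eta}\le\frac{\kappa_i}{1-\e}.
\]
Let $\sigma=\eta d/6$. Take $Q$ with mean larger than $\mu^*$ and $\mathrm{KL}(\nu_i,Q)\le\kappa_i+\eta$. Let $g$ be the density with respect to $\nu_i$ of the absolutely continuous part of $Q$. Then $\int g\,d\nu_i\le1$ and $\mathrm{KL}(\nu_i,Q)=-\int\log g\,d\nu_i$. Set $\psi=(1-\eta)g+\eta\sigma$.

\smallskip\noindent\emph{Likelihood ratio.}
One has $\int\log\psi\,d\nu_i\ge\log(1-\eta)-\kappa_i-\eta\ge-\kappa_i-3\eta$. The variables $\zeta_u=\log(\psi(x_{i,u})/(\eta\sigma))$ are nonnegative, and $\EE[\zeta_u^2]\le\EE[e^{\zeta_u}]\le1/(\eta\sigma)$. As in \citet{M03}, the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $\EE[e^{-\lambda(\zeta_u-\EE\zeta_u)}]\le e^{\lambda^2/(2\eta\sigma)}$ for $\lambda\ge0$. Chernoff's bound then yields
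\begin{equation}\label{eq:lr}
\PP\Big(\prod_{u\le n}\psi(x_{i,u})<e^{-n(\kappa_i+4\eta)}\Big)\le e^{-n\eta^3\sigma/2}.
\end{equation}

\smallskip\noindent\emph{Alternative problem.}
Fix an integer $s\ge2$ and let $b=\max(0,a^*-1/s)$. By (H2), $a^*>a_i\ge0$, so that $b<a^*$. Take any $a'\in(b,a^*)$, and note that $a'<\mu^*<1-\sigma$. With $\UU$ denoting the uniform distribution, define
\begin{align*}
\nu_i'&=\psi\,\mathbf 1_{(a',1]}\,\nu_i+\eta\sigma\,\UU([a',1])+r\,\UU([1-\sigma,1]),\\
\nu_j'&=(1-1/s)\,\nu_j+(1/s)\,\UU([b,a^*])&&\mbox{if $j\ne i$ and }a_j>b,\\
\nu_j'&=\nu_j&&\mbox{if $j\ne i$ and }a_j\le b,
\end{align*}
where $r$ makes the mass of $\nu_i'$ equal to 1. With $q=\int_{(a',1]}g\,d\nu_i$, one has
\[
1\ge r\ge(1-\eta)(1-q)+\eta(1-2\sigma)>0.
\]
The measure $Q-g\mathbf 1_{(a',1]}\nu_i$ is nonnegative with mass $1-q$, whence $\int_{(a',1]}xg\,d\nu_i+1-q\ge\mu^*$. The mean of $\nu_i'$ is therefore at least
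\[
(1-\eta)\int_{(a',1]}xg\,d\nu_i+r-\sigma\ \ge\ (1-\eta)\mu^*+\eta-3\sigma\ \ge\ \mu^*+\frac{\eta d}2 .
\]
Its infimum is $a'$, and it satisfies (H1) with constant $\eta\sigma$.

All other arms have mean at most $\mu^*$ and infimum at most $b<a'$. A modified arm $j$ has infimum $b$. It gives to $[b,b+y]$ a mass at least $y$ if $y\le a^*-b$, and otherwise at least
\[
\frac1s+\Big(1-\frac1s\Big)\min\big(1,A(y-1/s)_+\big).
\]
It thus satisfies (H1) with constant $\min(1,A/2)$.

Consequently $\nu'\in\mathcal P_{A'}$ with $A'=\min(A/2,\eta\sigma)$, and all arms but $i$ have mean margin at least $\eta d/2$. By uniform efficiency, $\EE'[s-n_{i,s}]\le c_0s^\eta$, where primes refer to $\nu'$ and $c_0$ only depends on the strategy and on $\eta,d,K,A$.

\smallskip\noindent\emph{Change of measure.}
For $1\le n\le s/2$, consider
\[
H=\Big\{n_{i,s}\le n,\quad m_{i,n}>a',\quad\prod_{u\le n}\psi(x_{i,u})\ge e^{-n(\kappa_i+4\eta)}\Big\}.
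\]
This event involves $n$ rewards of arm $i$ and $s$ rewards of each other arm. Now $\nu_i'\ge\psi\nu_i$ on $(a',1]$, $\nu_j'\ge(1-1/s)\nu_j$ for $j\neq i$, and $(1-1/s)^s\ge1/4$. Together with Markov's inequality, this gives
\[
4^{-K}e^{-n(\kappa_i+4\eta)}\,\PP(H)\le\PP'(H)\le\PP'(s-n_{i,s}\ge s/2)\le2c_0s^{\eta-1}.
\]
Use Eq.~\ref{eq:lr} and let $a'$ decrease to $b$. As $m_{i,n}>0$ almost surely, one obtains
\begin{equation}\label{eq:key}
\PP\big(n_{i,s}\le n,\ a^*-m_{i,n}<1/s\big)\le e^{-n\eta^3\sigma/2}+2c_04^Ks^{\eta-1}e^{n(\kappa_i+4\eta)}.
\end{equation}

\smallskip\noindent\emph{All horizons at once.}
Let $s_n=\lfloor e^{nk}\rfloor\ge e^{nk}/2$. As $k\ge5\eta$, there is $n_1(\eta)\ge1$ such that $s_n\ge2n$ for $n\ge n_1$. For such $n$, let $E_n$ be the event of Eq.~\ref{eq:key} with $s=s_n$. By definition of $k$,
\[
\PP(E_n)\le e^{-n\eta^3\sigma/2}+4^{K+1}c_0\,e^{-n\eta}.
\]
Hence the expectation of $N=n_1+\sum_{n\ge n_1}\mathbf 1_{E_n}$ is bounded in terms of $c_0,\eta,d,K$.

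Fix $t\geq2$, and let $n\ge n_1$ satisfy $n_{i,t}\le n<T_{i,t}(k)$. By Eq.~\ref{eq:Tequiv}, $s_n\le t$ and $a^*-m_{i,n}<e^{-nk}\le1/s_n$, so that $E_n$ occurs. Counting these integers shows that $T_{i,t}(k)-n_{i,t}\le N$. Finally Lemma \ref{lem:T}.i), applied with ratio $k/\kappa_i$, gives $T_{i,t}(k)\ge(1-\e)T_{i,t}-1$. This concludes the proof, with $Y=N+1$.
\end{proof}

\begin{cor}\label{cor:main}
Let $\e\in(0,1)$ and $d>0$. Consider the problems of $\PA$ where all arms with $\Dm>0$ are $d$-separated, and let $\RR_t^*=\sum_{i:\Dm>0}\Dm\EE[T_{i,t}]$. For all these problems and all $t\ge2$,
\begin{align*}
\EE[\RR_t]&\le(1+\e)\RR_t^*+c&&\mbox{for \SM,}\\
\EE[\RR_t]&\ge(1-\e)\RR_t^*-c&&\mbox{for any uniformly efficient strategy,}
\end{align*}
where $c$ only depends on the strategy and on $\e,d,K,A$. In the upper bound, $\EE[T_{i,t}]$ may be replaced by $\Phi_t(A\Da,\kappa_i)$. If the densities are bounded by $B$, both bounds hold with $\RR_t^*$ replaced by Eq.~\ref{eq:main}, and $c$ depending also on $B$.
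\end{cor}
\begin{proof}
Take expectations in Props.~\ref{prop:upper} and \ref{prop:lower}, sum over the arms, and apply Lemma \ref{lem:T} with $\kappa_i\ge2d^2$.
\end{proof}

{\noindent\bf Discussion}. On a fixed problem $\RR_t^*$ is bounded, so the content of Cor.~\ref{cor:main} lies in the uniformity of $c$. Along any sequence of problems and horizons with fixed $K,A,d$ such that $\RR_t^*\to\infty$, the regret of \SM\ is $(1+o(1))\RR_t^*$, and no uniformly efficient strategy has a smaller leading term.

Since $T_{i,t}\le\lceil\log(t)/\kappa_i\rceil$, the leading term never exceeds the rate of IMED and KL-UCB-Switch. For bounded densities it never exceeds the total regret of MIN either. It must be kept in mind that IMED and KL-UCB-Switch need neither (H1) nor (H2): the improvement over them measures what these two assumptions are worth.

\section{Proof of concept}\label{sec:ex}

The strategies are compared here by direct calculation on a two-armed problem; no simulation is reported. Let $\nu_1=\UU([\gamma,1])$ and $\nu_2=\UU([0,1/2])$, with $0<\gamma\le1/2$. Then $p_2=2\gamma$, and one may take $A=1$, $B=2$ and $d=1/4$ for all $\gamma$.

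MIN has linear regret up to horizons of order $1/\gamma$. Indeed, let $t=2l\le1/(4\gamma)$ with $l$ a positive integer. The independent events $\{m_{1,l}<1/(4l)\}$ and $\{m_{2,l}\ge1/(4l)\}$ have probabilities at least $1-e^{-1/8}>1/9$ and $(1-1/(2l))^l\ge1/2$. When both occur, MIN cannot try arm 1 for the $(l+1)$-th time before arm 2 has been tried $l$ times. Hence $n_{2,t}\ge l$ with probability at least $1/18$, and $\EE[\RR_t]\ge t/144$. In particular MIN is not uniformly efficient, and no analysis of MIN could give Eq.~\ref{eq:explicit}.

The regret of \SM\ is $O(\log t)$ uniformly in $\gamma$. To leading order it plays arm 2 $(1-t^{-2\gamma/\kappa_2})/(2\gamma)$ times. At the horizon where $\log t=\kappa_2/(2\gamma)$, the logarithmic rate and the total count of MIN both equal $1/(2\gamma)$. As $\gamma\to0$, \SM\ only needs a fraction $1-1/e$ of this number.

\section{Discussion and perspectives}\label{sec:disc}

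The first contribution of this paper is to replace the logarithmic bound on the MIN regret by its exact law, which is optimal for the infinite horizon. The second one is the \SM\ algorithm with its matching lower bound. Together they identify the rejection time of Eq.~\ref{eq:T} as the number of trials that a separated arm requires at any horizon.

Several questions remain. Firstly, the additive constants of Cor.~\ref{cor:main} have not been optimized and grow as $\e$ or $d$ goes to 0, so that Prop.~\ref{prop:explicit} is the more informative bound for short horizons. Secondly, it is not known whether the factor $\sqrt{\log t}$ in the margin-free bound can be removed while keeping the other guarantees. Lastly, all results rely on (H2) and concern the essential infimum. A natural extension is the conditional value at risk with a small positive level, which is the criterion of the {\sc MaRaB} algorithm of \citet{GST13}.

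\end{document}
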